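# A Tilted Butterfly Relaxation with Limits beyond M-Stationarity for Tame Mathematical Programs with Complementarity Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** Dussault, Haddou and Migot proved that their butterfly relaxation has M-stationary limits under MPCC-GMFCQ. We weaken the hypothesis and, for a modified method, strengthen the conclusion. First, generalized quasinormality suffices. Second, we add to the objective a vanishing term that is concave and piecewise linear in the complementarity functions. Its parameters follow a fixed schedule of widely separated scales. For tame data, such as analytic or semialgebraic functions, every quasinormal limit of first-order points then satisfies a necessary optimality condition strictly stronger than M-stationarity. Under MPCC-LICQ, the limit is S-stationary whenever it is an isolated stationary point of its tightened program. No convexity, second-order condition or strict complementarity is needed. Examples show that neither tameness nor isolatedness can simply be dropped.

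## 1 Introduction

This paper deals with the Mathematical Program with Complementarity Constraints (MPCC)

$$\min_{x\in\mathbb R^n} f(x)\ \text{ s.t. }\ g(x)\le0,\ h(x)=0,\ 0\le G(x)\perp H(x)\ge0,\tag{1}$$

whose data $f,g,h,G,H$ are continuously differentiable, with values in $\mathbb R,\mathbb R^m,\mathbb R^p,\mathbb R^q,\mathbb R^q$ respectively.

A relaxation method replaces (1) by a sequence of better behaved programs, and it is judged by the limits of their stationary points. The scheme of Scholtes [16] has C-stationary limits. Those of Kadrani, Dussault and Benchakroun [10] and of Kanzow and Schwartz [12] have M-stationary limits. So does the butterfly relaxation of Dussault, Haddou and Migot, under MPCC-GMFCQ and for suitable parameters [4, Theorems 2 and 6].

An M-stationary point may still admit a feasible direction of first-order descent, even under MPCC-LICQ. An S-stationary point does not. The relaxation results known to us reach S-stationarity only under additional assumptions. Scholtes [16] requires second-order conditions at the iterates and non-vanishing biactive multipliers. Lämmel and Shikhman [13, Corollary 3.2 and Proposition 3.3] require either non-vanishing biactive multipliers or a condition on the multipliers of the iterates. In [4, Theorem 3] the data are affine and the support of the multipliers is restricted. Active-set methods such as [7, 14] give stronger guarantees by choosing branches of the feasible set as they proceed. Here we keep the setting of [4], where the sub-problems are fixed in advance and any of their stationary points may be returned.

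We retain the butterfly feasible set and add a small term to the objective, which we call a tilt.

*Example 1* Let $\chi$ be analytic with $\nabla\chi(0)=0$, and consider
$$\min -x_1+\chi(x)\ \text{ s.t. }\ 0\le x_1\perp x_2\ge0 .$$
The origin is M-stationary, but it is not a local minimizer. For $\chi=x_2^2/2$ it attracts the butterfly relaxation: in the notation of Section 3, the points $(\psi(z),z)$ with $z=\psi'(z)$ are stationary. By Theorem 3, it does not attract the tilted method for any $\chi$, however degenerate or non-convex.

The results are as follows.

1. Exact butterfly iterates, tilted or not, have M-stationary limits under generalized quasinormality. This condition is weaker than MPCC-GMFCQ and holds for all affine constraints.
2. For tame data, under the same qualification and the schedule (6), the tilted method identifies the biactive set after finitely many steps. The limit is *firmly M-stationary*, a new condition lying strictly between M- and S-stationarity.
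3. Such a limit is S-stationary unless it is approached by stationary points of the tightened program having two negative multipliers in one biactive pair.
4. Under MPCC-GMFCQ, these conclusions extend to sufficiently accurate approximate stationary points.

Several ingredients come from elsewhere. The tilt is related to the trimmed $\ell_1$ penalty [8]. Lemma 4 is a variant of the generic finiteness of critical points under linear perturbations [3]. Separated scales are a standard way of reaching general position in real algebraic geometry [1], and error bounds were used to identify active constraints in [6]. Other conditions between M- and S-stationarity appear in [9]. Constant rank and cone continuity conditions are used for relaxations in an earlier version of [4] and in [15], and we do not claim that quasinormality is weaker than those.

Section 2 collects definitions and Section 3 presents the method. Section 4 contains the convergence results and the examples that delimit them. Section 5 concludes.

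## 2 Preliminaries

### 2.1 Non-Linear Programming

For a program $\min f$ s.t. $g\le0$, $h=0$ and a tolerance $\epsilon\ge0$, a point $x$ is *$\epsilon$-stationary* if there are $\lambda^g\ge0$ and $\lambda^h$ such that, for all $j$,
$$\|\nabla f(x)+\nabla g(x)\lambda^g+\nabla h(x)\lambda^h\|_\infty\le\epsilon,\quad \|h(x)\|_\infty\le\epsilon,\quad g_j(x)\le\epsilon,\quad |\lambda^g_jg_j(x)|\le\epsilon .$$
When $\epsilon=0$, we call $x$ *stationary* and $(x,\lambda)$ a *KKT pair*.

### 2.2 Mathematical Programs with Complementarity Constraints

Let $\mathcal Z$ be the feasible set of (1). For $x^*\in\mathcal Z$, the biactive set is $\mathcal I^{00}=\{i: G_i(x^*)=H_i(x^*)=0\}$. We put $s=G+H$ and write $e_I\in\mathbb R^q$ for the indicator vector of a set $I$. For $\lambda=(\lambda^g,\lambda^h,\lambda^G,\lambda^H)$, let
$$\mathcal L(x,\lambda)=f(x)+g(x)^T\lambda^g+h(x)^T\lambda^h-G(x)^T\lambda^G-H(x)^T\lambda^H .$$
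The sign rules of M-stationarity are encoded by the closed set
$$\mathcal M=\{(0,v,\xi,0):v\ge0\}\cup\{(u,0,0,\zeta):u\ge0\}\cup\{(0,0,\xi,\zeta):\xi,\zeta\ge0\}\subset\mathbb R^4 .$$
For $a\in\mathbb R^q$, define the continuous residual
$$\begin{aligned}r(x,\lambda,a)={}&\|\nabla_x\mathcal L(x,\lambda)+\nabla s(x)a\|+\|h(x)\|+\|\max(g(x),0)\|+\|\min(\lambda^g,0)\|\\&+\sum_j|\lambda^g_jg_j(x)|+\sum_i\operatorname{dist}\big((G_i(x),H_i(x),\lambda^G_i,\lambda^H_i),\mathcal M\big).\end{aligned}$$

**Definition 1** A point $x^*$ is *M-stationary* if $r(x^*,\lambda,0)=0$ for some $\lambda$. It is *S-stationary* if $\lambda$ can be chosen with, in addition, $\lambda_i^G,\lambda_i^H\ge0$ for all $i\in\mathcal I^{00}$.

These are the usual notions. The equation $r(x,\lambda,a)=0$ expresses M-stationarity for the objective $f+a^Ts$.

The *tightened program* at $x^*$ is
$$\min f(x)\ \text{ s.t. }\ g(x)\le0,\ h(x)=0,\ G_i(x)=0\text{ if }G_i(x^*)=0,\ H_i(x)=0\text{ if }H_i(x^*)=0 .\tag{2}$$
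Its multipliers follow the sign convention of $\mathcal L$. We call $\lambda$ *abnormal* at $x^*$ if $r(x^*,\lambda,0)=0$ holds with $f$ replaced by zero.

**Definition 2** Let $x^*\in\mathcal Z$.

1. *MPCC-LICQ* holds if the active gradients of (2) at $x^*$ are linearly independent.
2. *MPCC-GMFCQ* holds if zero is the only abnormal multiplier.
3. *Generalized quasinormality* [11] holds if there is no abnormal $\lambda\ne0$ and sequence $w^k\to x^*$ such that, for all $k$, each of the products
$$\lambda^g_jg_j(w^k),\quad\lambda^h_jh_j(w^k),\quad-\lambda^G_iG_i(w^k),\quad-\lambda^H_iH_i(w^k)$$
is positive whenever its multiplier is non-zero.

Each condition implies the next. The third holds for affine constraints, because the products then sum to zero. Under it, every local minimizer is M-stationary [11].

**Definition 3** A point $x^*\in\mathcal Z$ is *firmly M-stationary* if there are $z^k\to x^*$, a bounded sequence $\lambda^k$ and positive numbers $d_k\to0$ such that
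$$r(z^k,\lambda^k,d_ke_{\mathcal I^{00}})=0\qquad\text{and}\qquad s_i(z^k)=0\quad\forall i\in\mathcal I^{00}.$$

In words, M-stationarity survives on the same face when a small price is charged for leaving that face.

**Proposition 1** *Let $x^*\in\mathcal Z$.*

*(a) S-stationarity implies firm M-stationarity, which implies M-stationarity. A local minimizer satisfying generalized quasinormality is firmly M-stationary.*

*(b) Suppose that $x^*$ is firmly M-stationary but not S-stationary. Then there are KKT pairs $(z^k,\mu^k)$ of (2) with $z^k\to x^*$, and an index $i\in\mathcal I^{00}$, such that $\mu^{G,k}_i$ and $\mu^{H,k}_i$ are both negative and one of them tends to zero.*

***Proof*** (a) For the first implication, take $z^k=x^*$ and add $d_k$ to the biactive multipliers. The second follows from the continuity of $r$.

A local minimizer remains one for the objective $f+d\sum_{i\in\mathcal I^{00}}s_i$ when $d\ge0$. Hence $r(x^*,\lambda,de_{\mathcal I^{00}})=0$ is solvable for every $d\ge0$. The solutions $(d,\lambda)$ form a finite union of polyhedra, whose projections on the $d$-axis are closed intervals. One polyhedron therefore contains points $(0,\lambda')$ and $(d'',\lambda'')$ with $d''>0$. The segment joining them provides the required sequence.

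(b) Along a subsequence, the multipliers of Definition 3 converge to some $\lambda^*$ with $r(x^*,\lambda^*,0)=0$. Since $x^*$ is not S-stationary, we may assume by symmetry that $\lambda^{H,*}_i<0$ for some $i\in\mathcal I^{00}$. For large $k$ we have $\lambda_i^{H,k}<0$, and so $\lambda^{G,k}_i=0$.

Define $\mu^k$ by subtracting $d_k$ from all biactive components of $\lambda^k$. Then $\nabla_x\mathcal L(z^k,\mu^k)=0$. For large $k$, the same components of $G$ and $H$ vanish at $z^k$ and at $x^*$, so $(z^k,\mu^k)$ is a KKT pair of (2). Finally, $\mu_i^{G,k}=-d_k$ and $\mu_i^{H,k}<0$. □

### 2.3 Tame Data

The data are *tame at $x^*$* if their restrictions to a ball around $x^*$ are definable in one polynomially bounded o-minimal expansion of the real field. This covers semialgebraic functions, real analytic functions and mixtures of the two. Definability is preserved by Boolean operations, projections, closures, infima and differentiation. We use the following facts, for which see [2] and [5, Section 4].

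- **(T1)** A definable $A\subset\mathbb R^D$ has empty interior if and only if $\dim A<D$. For $D=1$ this means that $A$ is finite. If $A\neq\emptyset$, then $\dim(\overline A\setminus A)<\dim A$.
- **(T2)** If the projection of a definable $E\subset\mathbb R^D\times\mathbb R^{D'}$ on $\mathbb R^D$ has interior points, then $E$ contains the graph of a $C^1$ map on an open box.
- **(T3)** A positive definable function $\mu$ on $(0,1]$ satisfies $\mu(b)>b^N$ for some $N$ and all small $b>0$.
- **(T4)** If $R\ge0$ is continuous and definable on a compact set $K$ and has a zero, then $\operatorname{dist}(w,R^{-1}(0))\le CR(w)^{1/N}$ on $K$ for some $C$ and $N$ (Łojasiewicz inequality).

For positive sequences tending to zero, we write $u_k\lll v_k$ if $u_k=o(v_k^N)$ for every $N$. The next lemma is proved in the Appendix.

**Lemma 1** *Let $A\subset\mathbb R^D$ be definable with empty interior. If $w^k\to0$ has positive components and $w^k_1\lll\dots\lll w_D^k$, then $w^k\notin A$ for all large $k$.*

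## 3 The Tilted Butterfly Relaxation Method

We first recall the construction of [4]. Let $\theta$ be $C^1$, concave and non-decreasing, with $\theta(z)=\theta'(0)z$ for $z\le0$ and $\theta(z)\to1$ as $z\to\infty$. For positive parameters $t_1,t_2,\bar t$, put $\psi(z)=t_2\theta(z/t_1)$. Then
$$\psi(0)=0,\qquad 0<\psi(z)\le t_2\ \ (z>0),\qquad 0\le\psi'\le\kappa:=\theta'(0)t_2/t_1 .$$
Let $\phi(A,B)=AB$ if $A+B\ge0$, and $\phi(A,B)=-\frac12(A^2+B^2)$ otherwise. This function is $C^1$ and has the sign of $\min(A,B)$. The butterfly set $\mathcal X\supset\mathcal Z$ is given by
$$g\le0,\quad h=0,\quad G_i\ge-\bar t,\quad H_i\ge-\bar t,\quad \Phi_i:=\phi\big(G_i-\psi(H_i),\,H_i-\psi(G_i)\big)\le0\quad\forall i.\tag{3}$$

Now take a positive vector $\gamma\in\mathbb R^q$ and numbers $0=\sigma_0<\sigma_1\le\dots\le\sigma_q$ and $0=\delta_0<\delta_1\le\dots\le\delta_q$. The *tilt* is
$$P(x)=\min_{I\subset\{1,\dots,q\}}P_I(x),\qquad P_I(x)=\gamma^Ts(x)+\delta_{|I|}\Big(\sum_{i\in I}s_i(x)-\sigma_{|I|}\Big).$$
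A set $I$ attaining the minimum is called *active* at $x$. One can be found by sorting $s(x)$ and comparing $q+1$ numbers. The sub-problem is
$$\min f(x)+P(x)\ \text{ s.t. }\ x\in\mathcal X.\tag{4}$$

**Definition 4** A point $x$ is *$\epsilon$-stationary for* (4), *with active set $I$*, if $I$ is active at $x$ and $x$ is $\epsilon$-stationary for the smooth program
$$\min f(x)+a^Ts(x)\ \text{ s.t. (3)},\tag{5}$$
where $a=\gamma+\delta_{|I|}e_I$.

One active set is enough, but convex combinations of several pieces are not admitted.

*Remark 1* Problem (4) can be written as a $C^1$ program. Minimize $f(x)+y$ subject to (3) and
$$\phi\big(P_{I_1}-y,\ \phi(P_{I_2}-y,\ \dots)\big)\le0,$$
where $I_1,I_2,\dots$ list all subsets. At a KKT pair, stationarity in $y$ forces this constraint to be active with non-zero gradient. By induction on the nesting, that gradient is a positive multiple of the gradient of $P_I-y$ for an active $I$. Definition 4 therefore covers all stationary points of this program.

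From now on the parameters carry an index $k$ and tend to zero. Given iterates $x^k$ and tolerances $\epsilon_k\geq0$, let $\omega_k$ be the least of $1$ and the non-zero numbers among $\max(|G_i(x^k)|,|H_i(x^k)|)$, $i=1,\dots,q$. Put
$$\rho_k=t_{2,k}+\frac{t_{2,k}}{t_{1,k}}+\bar t_k+\frac{\epsilon_k}{\bar t_k}+\frac{\epsilon_k}{\omega_k}.$$
The assumptions of [4, Theorems 2 and 6] imply $\rho_k\to0$. The tilted method uses the schedule
$$\rho_k\lll\gamma_{1,k}\lll\dots\lll\gamma_{q,k}\lll\sigma_{1,k}\lll\delta_{1,k}\lll\sigma_{2,k}\lll\dots\lll\sigma_{q,k}\lll\delta_{q,k}.\tag{6}$$
For $\epsilon_k=0$, this condition involves neither the data nor the iterates. It holds, for instance, if the $j$-th largest of the $3q$ tilt parameters is $2^{-k^j}$, with $t_{1,k}=2^{-k^{3q+1}}$ and $t_{2,k}=\bar t_k=t_{1,k}^2$.

The first property of the tilt is that it separates the pairs into two groups.

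**Lemma 2** *If $I$ is active at $x$ and $l=|I|$, then*
$$\sum_{i\in I}s_i(x)\le\sigma_l\qquad\text{and}\qquad s_i(x)\ge\sigma_{l+1}-\sigma_l\quad\forall i\notin I.$$

***Proof*** Let $S=\sum_{i\in I}s_i(x)$. Comparing $I$ with $\emptyset$ gives $S\le\sigma_l$. Comparing $I$ with $I\cup\{i\}$ gives
$$\delta_{l+1}(S+s_i(x)-\sigma_{l+1})\ge\delta_l(S-\sigma_l)\ge\delta_{l+1}(S-\sigma_l).\qquad\square$$

The next lemma is a quantitative form of the multiplier computations in [4].

**Lemma 3** *Let $x^k\to x^*$ be $\epsilon_k$-stationary for (5) with $a=a^k$, and let $\rho_k\to0$. There are a constant $C$ and vectors $\lambda^k$, whose parts $\lambda^{g,k},\lambda^{h,k}$ are the given multipliers of (5), such that for large $k$:*

*(a) $\|\nabla_x\mathcal L(x^k,\lambda^k)+\nabla s(x^k)a^k\|\le C\rho_k$.*

*(b) For each $i$ there is $(u,v,\xi,\zeta)\in\mathcal M$ with*
$$\|(G_i(x^k),H_i(x^k))-(u,v)\|\le C\rho_k,\qquad\|(\lambda_i^{G,k},\lambda_i^{H,k})-(\xi,\zeta)\|\le C\rho_k(1+\|\lambda^k\|).$$

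*(c) If $\epsilon_k=0$, then for each $i$ either $\lambda^{G,k}_iG_i(x^k)<0$ or $|\lambda_i^{G,k}|\le C\rho_k\|\lambda^k\|$. The same holds for $H$.*

***Proof*** Fix $i$ and a large $k$, so that $\kappa\le1/2$, and drop these indices. Rename $G_i,H_i$ as $U,V$ so that $U\le V$ at $x^k$. Let $\alpha,\beta,\eta\ge0$ be the multipliers of $U\ge-\bar t$, $V\ge-\bar t$ and $\Phi_i\le0$. Put $A=U-\psi(V)$ and $B=V-\psi(U)$. At $x^k$,
$$A\le B,\qquad\max(|A|,|B|)\ge\tfrac12\max(|U|,|V|).$$
We define $\nu\ge0$ in three cases.

- If $U=V=0$, then $\nabla\Phi_i=0$. Set $\nu=0$.
- Otherwise, if $A+B\ge0$, then $B\ge\omega/2$ and $\nabla\Phi_i=B\nabla A+A\nabla B$. From $AB\le\epsilon$ and $|\eta AB|\le\epsilon$, both $A$ and $|\eta A|$ are at most $2\epsilon/\omega$. Set $\nu=\eta B$.
- If $A+B<0$, then $A\le-\omega/2$ and $\eta A^2\le2\epsilon$. Hence $\eta|B|\le\eta|A|\le4\epsilon/\omega$. Set $\nu=0$.

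In every case,
$$\eta\nabla\Phi_i=\nu\nabla A+O(\epsilon/\omega),\qquad\nu|A|\le\epsilon,\qquad A\le2\epsilon/\omega.$$
Thus (a) holds with
$$\lambda^U=\alpha-\nu,\qquad\lambda^V=\beta+\nu\psi'(V).$$

For (b), note first that $-\bar t-\epsilon\le U\le t_2+2\epsilon/\omega$, so $U=O(\rho)$. If $U>-\bar t/2$, then $\alpha\le2\epsilon/\bar t$. If $U\le-\bar t/2$, then $\psi(V)\ge\psi(U)\ge U/2$, so $A\le-\bar t/4$ and $\nu\le4\epsilon/\bar t$. Consequently,
$$\min(\alpha,\nu)\le4\epsilon/\bar t\qquad\text{and}\qquad\nu\le|\lambda^U|+4\epsilon/\bar t.\tag{7}$$
If $V\le-\bar t/2$, then $U\le-\bar t/2$ as well, so $\nu=O(\rho)$. The point $(0,0,\alpha,\beta)$ then satisfies (b). If $V>-\bar t/2$, then $\beta\le2\epsilon/\bar t$, and (7) gives $|\lambda^V|\le\kappa|\lambda^U|+O(\rho)$. The point $(0,\max(V,0),\lambda^U,0)$ then satisfies (b). The renaming is harmless because $\mathcal M$ is symmetric.

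For (c), let $\epsilon=0$, so that $\alpha\nu=0$. If $\alpha>0$, then $\lambda^UU=-\alpha\bar t<0$. If $\nu>0$, then $A=0<B$, so $\psi(V)=U<V$. This forces $V>0$, hence $U>0$ and $\lambda^UU<0$. In the remaining case $\lambda^U=0$. Finally, if $\beta>0$, then $V=-\bar t$ and $\nu=0$, so $\lambda^VV<0$. If $\beta=0$, then $|\lambda^V|\le\kappa|\lambda^U|$. □

The last lemma explains the linear term $\gamma^Ts$ in the tilt.

**Lemma 4** *Let $\Sigma$ be a definable set of zeros of $r$. For each $i$, the set*
$$B_i=\{(a,s_i(x)):(x,\lambda,a)\in\Sigma\}\subset\mathbb R^{q+1}$$
*has empty interior.*

***Proof*** Suppose not. By (T2), there is a $C^1$ map $(a,u)\mapsto(x,\lambda)$ on an open box such that $r(x,\lambda,a)=0$ and $s_i(x)=u$.

Let $c$ be any component of $g,h,G,H$, with multiplier $\lambda_c$. We have $\lambda_c\,c(x)=0$ on the box. Near a point where $\lambda_c\ne0$, the function $c\circ x$ thus vanishes identically. Hence $\lambda_c\,\mathrm d(c\circ x)=0$ everywhere.

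Multiplying the stationarity equation by $\mathrm dx$ now gives $\mathrm d(f\circ x)+a^T\mathrm d(s\circ x)=0$. So $\varphi(a,u)=f(x)+a^Ts(x)$ satisfies
$$\partial\varphi/\partial u=0,\qquad\partial\varphi/\partial a_i=s_i(x)=u.$$
By the first identity $\varphi$ does not depend on $u$, which contradicts the second. □

## 4 Theoretical Properties

We treat exact stationary points first, then their existence, and finally approximate stationary points.

### 4.1 Convergence

In this subsection $\epsilon_k=0$. The first result needs no tameness. With $a^k=0$, it is [4, Theorem 2] under a weaker constraint qualification.

**Theorem 1** *Let $t_{2,k}=o(t_{1,k})$ and $a^k\to0$. Let $x^k\to x^*$ be stationary points of (5) with $a=a^k$. Then $x^*\in\mathcal Z$. If generalized quasinormality holds at $x^*$, there are multipliers such that*
$$\{\lambda^k\}\text{ is bounded}\qquad\text{and}\qquad r(x^k,\lambda^k,a^k)=O(\rho_k).\tag{8}$$
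*In particular, $x^*$ is M-stationary.*

***Proof*** By Carathéodory's theorem for cones, we may choose $\lambda^{g,k},\lambda^{h,k}$ so that the gradients $\nabla g_j(x^k),\nabla h_j(x^k)$ with non-zero multipliers are linearly independent. Apply Lemma 3 to this choice. Part (b), together with $g(x^k)\le0$ and $h(x^k)=0$, gives $x^*\in\mathcal Z$.

Suppose that, along a subsequence, $\|\lambda^k\|\to\infty$ and $\lambda^k/\|\lambda^k\|\to\hat\lambda\ne0$. The set $\mathcal M$ is closed and invariant under positive scaling of its last two coordinates. So Lemma 3(a,b), with the KKT conditions for $g$, shows that $\hat\lambda$ is abnormal. By Lemma 3(c), for large $k$,
$$\hat\lambda_i^GG_i(x^k)<0\ \text{ if }\hat\lambda_i^G\ne0,\qquad\hat\lambda_i^HH_i(x^k)<0\ \text{ if }\hat\lambda_i^H\ne0.\tag{9}$$

The functions $g_j,h_j$ with non-zero multipliers vanish at $x^k$. By linear independence, there is a direction along which the derivative of each of them equals its multiplier. A sufficiently short step from $x^k$ in this direction gives a point $w^k$, with $\|w^k-x^k\|\le1/k$, at which each of them has the sign of its multiplier and (9) still holds. For large $k$, every non-zero component of $\hat\lambda$ has the same sign in $\lambda^k$. Thus $\hat\lambda$ and $w^k$ contradict generalized quasinormality.

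Hence $\{\lambda^k\}$ is bounded, and (8) follows from Lemma 3. Any accumulation point $\lambda^*$ satisfies $r(x^*,\lambda^*,0)=0$. □

We come to the main result.

**Theorem 2** *Let the parameters satisfy (6). Let $x^k\to x^*$ be stationary points of (4), with active sets $I_k$. Suppose that the data are tame at $x^*$ and that generalized quasinormality holds there. Then $I_k=\mathcal I^{00}$ for all large $k$, and $x^*$ is firmly M-stationary.*

***Proof*** Put $a^k=\gamma_k+\delta_{|I_k|,k}e_{I_k}$, where $\gamma_k=(\gamma_{1,k},\dots,\gamma_{q,k})$. Then $a^k\to0$, and Theorem 1 gives multipliers satisfying (8). Let $K$ be the product of a small closed ball around $x^*$ and a closed ball containing all $\lambda^k$. The residual $r$ is continuous and definable on $K\times[-1,1]^q$. Its zero set $\Sigma$ there is non-empty by (8).

*Step 1: identification.* Let $I$ be a set that occurs infinitely often among the $I_k$. Restrict to these $k$ and put $l=|I|$. By Lemma 2, $\sum_{i\in I}s_i(x^*)\le0$, so $I\subset\mathcal I^{00}$.

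Assume that some $i\in\mathcal I^{00}$ is not in $I$. By (8) and (T4), there are points $(z^k,\mu^k,b^k)\in\Sigma$ at distance $O(\rho_k^{1/N})$ from $(x^k,\lambda^k,a^k)$. By (6), this distance is $o(\gamma_{1,k})$. Hence the vector $\tilde\gamma^k=b^k-\delta_{l,k}e_I$ satisfies
$$\tilde\gamma^k_j/\gamma_{j,k}\to1\qquad(j=1,\dots,q).$$
Since $s_i$ is locally Lipschitz, Lemma 2 gives $s_i(z^k)\ge\sigma_{l+1,k}/2$ for large $k$. On the other hand, $s_i(z^k)\to s_i(x^*)=0$.

Suppose that $l\ge1$. The vector $(\tilde\gamma^k,\delta_{l,k},s_i(z^k))$ is then eventually positive, tends to zero, and satisfies
$$\tilde\gamma_1^k\lll\dots\lll\tilde\gamma_q^k\lll\delta_{l,k}\lll s_i(z^k).$$
It belongs to the definable set
$$A=\{(\gamma,\delta,u):(\gamma+\delta e_I,u)\in B_i\}.$$
This set is the preimage of $B_i$ under a surjective linear map, so it has empty interior by Lemma 4. This contradicts Lemma 1. If $l=0$, the same contradiction arises from $(\tilde\gamma^k,s_i(z^k))\in B_i$.

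Thus $I=\mathcal I^{00}$. Since there are finitely many subsets, $I_k=\mathcal I^{00}$ for all large $k$.

*Step 2: firm M-stationarity.* Write $I=\mathcal I^{00}$ and $l=|I|$. If $l=0$, the M-stationary point $x^*$ is S-stationary, and Proposition 1(a) applies. Otherwise, consider on $K\times[0,1]$ the continuous definable function
$$R(x,\lambda,d)=r(x,\lambda,de_I)+\sum_{i\in I}|s_i(x)|.$$
Removing $\gamma_k$ from $a^k$ changes $r$ by $O(\gamma_{q,k})$. Moreover, $s_i(x^k)\ge-2\rho_k$ for all $i$, and $\sum_{i\in I}s_i(x^k)\le\sigma_{l,k}$. With (6) and (8), we obtain
$$R(x^k,\lambda^k,\delta_{l,k})=O(\sigma_{l,k}).$$
In particular, $R$ has a zero by compactness. By (T4), it has zeros $(z^k,\mu^k,d_k)$ whose distance to $(x^k,\lambda^k,\delta_{l,k})$ is
$$O(\sigma_{l,k}^{1/N'})=o(\delta_{l,k})$$
for some $N'$. Therefore $z^k\to x^*$, the $\mu^k$ are bounded, and $d_k/\delta_{l,k}\to1$. So $d_k$ is eventually positive and tends to zero, as Definition 3 requires. □

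**Theorem 3** *Under the assumptions of Theorem 2, the point $x^*$ is S-stationary in each of the following cases:*

*(a) no KKT pair $(z,\mu)$ of (2) with $z$ near $x^*$ has $\mu^G_i<0$ and $\mu_i^H<0$ for the same $i\in\mathcal I^{00}$;*

*(b) MPCC-LICQ holds at $x^*$, and $x^*$ is an isolated stationary point of (2);*

*(c) MPCC-LICQ holds at $x^*$, the functions $f,g_j$ are convex, and $h,G,H$ are affine.*

***Proof*** Suppose that $x^*$ is not S-stationary. Theorem 2 and Proposition 1(b) give KKT pairs $(z^k,\mu^k)$ of (2), which contradict (a) directly.

In case (b), $z^k=x^*$ for large $k$. In case (c), program (2) is convex, so its stationary points are minimizers and share the same multipliers. In both cases, $\mu^k$ is eventually the unique multiplier at $x^*$. This is impossible, because one component of $\mu^k$ is negative and tends to zero. □

In (b) and (c), the proof uses MPCC-LICQ only through the uniqueness of the biactive multipliers. Case (a) contains the classical assumption of MPCC-LICQ with non-vanishing biactive multipliers. Indeed, these are then positive by M-stationarity, and they stay positive nearby.

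Case (b) allows vanishing multipliers and an indefinite or singular Hessian. It concerns only the tightened program, so $x^*$ need not be isolated among the stationary points of (1). Case (c) gives the conclusion of [4, Theorem 3] for the tilted method, without the support condition imposed there.

In [13, Example 1], stationary points of the Kanzow–Schwartz and disjunctive regularizations converge to a point that satisfies (b) and is not S-stationary. Those methods therefore do not guarantee firm M-stationarity. The next example shows that the butterfly relaxation does not either, and that a smooth tilt would not help.

*Example 2* Consider
$$\min\ -x_1+x_3\pm\tfrac12(x_2+x_3)^2\ \text{ s.t. }\ 0\le x_1\perp x_2\ge0,\quad0\le x_3\perp1\ge0 .$$
The origin satisfies MPCC-LICQ and is the only feasible point of (2). Its biactive multipliers are $(-1,0)$. It is thus M-stationary and, by Proposition 1(b), not firmly M-stationary.

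Let $t_{2,k}=o(t_{1,k})$. Add to the objective any $C^1$ function of $(x_1,x_2,x_3)$ whose gradient $b^k(\cdot)$ tends to zero uniformly. A point $(\psi_k(z),z,-\bar t_k)$ near the origin, with $z>0$, is stationary on the butterfly set as soon as
$$\pm(z-\bar t_k)=E_k(z):=(1-b_1^k)\psi_k'(z)-b_2^k ,$$
where $b^k$ is evaluated at that point. The other two equations only determine multipliers $\nu$ and $\alpha$ close to one.

The function $E_k$ is continuous and tends to zero uniformly. Pass to a subsequence on which $E_k(\bar t_k)\ge0$ always or $E_k(\bar t_k)<0$ always, and choose the sign $\pm$ accordingly. By the intermediate value theorem, there is a solution in $[\bar t_k,\bar t_k+\sup|E_k|]$. So for one of the two problems the origin is a limit of stationary points.

The exception left open by Theorem 3 does occur, and no other vanishing tilt in $G$ and $H$ removes it.

*Example 3* Keep the constraints of Example 2, add a variable $x_4$, and minimize $-x_1+x_3+x_4(x_2+x_3)$. The origin satisfies MPCC-LICQ and is not S-stationary.

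Take any smooth or piecewise smooth tilt depending on $(x_1,x_2,x_3)$ with gradients tending to zero, and let $b^k$ be the gradient of an active piece. The points
$$\big(\psi_k(\bar t_k),\ \bar t_k,\ -\bar t_k,\ E_k(\bar t_k)\big)$$
are stationary for large $k$ and tend to the origin. Here every point $(0,0,0,x_4)$ is stationary for (2), with biactive multipliers $(-1,x_4)$. By Theorem 2, the origin is firmly M-stationary, so this notion is strictly weaker than S-stationarity.

### 4.2 Existence of Lagrange Multipliers for the Relaxed Sub-Problems

The tilt leaves the constraints unchanged, so [4, Theorem 4] still applies. It states that, if MPCC-LICQ holds at $x^*$, then for small parameters with $\kappa<1$ the Guignard constraint qualification holds for (3) at all feasible points in a fixed neighborhood of $x^*$.

**Theorem 4** *Let $x^*$ be a strict local minimizer of (1) satisfying MPCC-LICQ, and let (6) hold with $\epsilon_k=0$. For large $k$, problem (4) has stationary points $x^k$ such that $x^k\to x^*$.*

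***Proof*** Choose a closed ball $Q$ around $x^*$ such that $x^*$ is the unique minimizer of $f$ on $Q\cap\mathcal Z$. Let $x^k$ minimize $f+P_k$ on $Q\cap\mathcal X_k$. We have $x^*\in\mathcal X_k$, and $P_k\to0$ uniformly on $Q$. So every accumulation point of $\{x^k\}$ lies in $Q\cap\mathcal Z$ and has value at most $f(x^*)$. Hence $x^k\to x^*$.

For large $k$, the point $x^k$ is a local minimizer of (4). If $I$ is active there, then $P_I\ge P$ with equality at $x^k$, so $x^k$ is a local minimizer of (5). The Guignard condition provides multipliers. □

Tameness cannot be replaced by smoothness in Theorem 2.

*Example 4* Minimize the $C^\infty$ function $-x_1+e^{-1/x_2^2}\sin^2(1/x_2)$, extended by continuity at $x_2=0$, subject to $0\le x_1\perp x_2\ge0$. The points $(0,1/(j\pi))$, $j\ge1$, are strict local minimizers satisfying MPCC-LICQ. By Theorem 4 and a diagonal argument, stationary points of (4) converge to the origin. As in Example 2, the origin is not firmly M-stationary.

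### 4.3 Convergence of the epsilon-stationary points

**Theorem 5** *Let $x^k\to x^*$ be $\epsilon_k$-stationary points of (4), with active sets $I_k$, and let (6) hold. Then $x^*\in\mathcal Z$. Suppose that the data are tame at $x^*$ and that MPCC-GMFCQ holds there. Then $I_k=\mathcal I^{00}$ for large $k$, and $x^*$ is firmly M-stationary. It is S-stationary in each of the cases (a)–(c) of Theorem 3.*

***Proof*** Lemma 3 and $\epsilon_k\to0$ give $x^*\in\mathcal Z$ and multipliers $\lambda^k$. If these were unbounded, Lemma 3(a,b) and $|\lambda_j^{g,k}g_j(x^k)|\le\epsilon_k$ would make a normalized limit a non-zero abnormal multiplier. MPCC-GMFCQ excludes this. Since $\epsilon_k\le\rho_k$, we obtain (8).

Steps 1 and 2 in the proof of Theorem 2 use only (6), (8), tameness, the activity of $I_k$, and the bound $s_i(x^k)\ge-2\rho_k$. That bound holds here because $\bar t_k+\epsilon_k\le\rho_k$. Both steps therefore apply, and so does the proof of Theorem 3. □

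As in [4, Theorem 6], the admissible tolerance depends on the iterates through $\omega_k$.

## 5 Concluding Remarks

The M-stationarity theorem for the butterfly relaxation holds under generalized quasinormality. For tame data, a vanishing tilt on the schedule (6) raises its conclusion to firm M-stationarity. Under MPCC-LICQ, this yields S-stationarity from first-order points at every limit that is an isolated stationary point of its tightened program.

The result on the tilted method is theoretical. The schedule (6) exceeds floating-point range very quickly, and no numerical experiments are reported. The proof uses only finitely many exponents, which come from (T3) and (T4). Bounding them for specific classes, such as quadratic programs with linear complementarity constraints, would give milder schedules.

## Appendix: Proof of a Technical Lemma

***Proof of Lemma 1*** We show by induction on $D$ that, for some $N\ge1$ and $c\in(0,1)$, the set $A$ does not meet
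$$W=\{w:\ 0<w_D\le c,\ \ 0<w_j\le w_{j+1}^N\ \ (j<D)\}.$$
This suffices, because $w^k\in W$ for large $k$. For $D=1$, the set $A$ is finite and the claim is clear.

Let $D>1$ and write $w=(w_1,w')$. Put
$$A^+=A\cap\{w_1>0\},\qquad A_0=\{w':(0,w')\in\overline{A^+}\}.$$
Since $\{0\}\times A_0\subset\overline{A^+}\setminus A^+$, (T1) shows that $A_0$ has empty interior in $\mathbb R^{D-1}$. By induction, $A_0$ misses a set $W'$ of the above form in the variables $w_2,\dots,w_D$, with constants $N'$ and $c'$.

On $W'$ we have $w_2\le\dots\le w_D$. So $W'_b=W'\cap\{w_2\ge b\}$ is compact for each $b>0$, and it is disjoint from $A_0$. The definable function
$$\mu(b)=\inf\big(\{1\}\cup\{w_1:(w_1,w')\in A^+,\ w'\in W'_b\}\big)$$
is therefore positive. By (T3), there are $N\ge N'$ and $c\in(0,c']$ such that $\mu(b)>b^N$ on $(0,c]$.

With these constants, a point $w\in A\cap W$ would satisfy $w'\in W'_{w_2}$ and $w_2\le c$. Then $w_1\ge\mu(w_2)>w_2^N$, which contradicts $w\in W$. □

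## References

1. S. Basu, R. Pollack, and M.-F. Roy. *Algorithms in Real Algebraic Geometry*. Springer, 2nd edition, 2006.
2. L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.
3. D. Drusvyatskiy, A. D. Ioffe, and A. S. Lewis. Generic minimizing behavior in semialgebraic optimization. *SIAM Journal on Optimization*, 26(1):513–534, 2016.
4. J.-P. Dussault, M. Haddou, and T. Migot. The new butterfly relaxation method for mathematical programs with complementarity constraints. In *Optimization, Variational Analysis and Applications*. Springer, 2021. Numbering as in hal-01525399v5.
5. L. van den Dries and C. Miller. Geometric categories and o-minimal structures. *Duke Mathematical Journal*, 84(2):497–540, 1996.
6. F. Facchinei, A. Fischer, and C. Kanzow. On the accurate identification of active constraints. *SIAM Journal on Optimization*, 9(1):14–32, 1998.
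7. M. Fukushima and P. Tseng. An implementable active-set algorithm for computing a B-stationary point of a mathematical program with linear complementarity constraints. *SIAM Journal on Optimization*, 12(3):724–739, 2002.
8. J. Gotoh, A. Takeda, and K. Tono. DC formulations and algorithms for sparse optimization problems. *Mathematical Programming*, 169:141–176, 2018.
9. F. Harder. New stationarity conditions between strong and M-stationarity for mathematical programs with complementarity constraints. arXiv:2109.01623, 2021.
10. A. Kadrani, J.-P. Dussault, and A. Benchakroun. A new regularization scheme for mathematical programs with complementarity constraints. *SIAM Journal on Optimization*, 20(1):78–103, 2009.
11. C. Kanzow and A. Schwartz. Mathematical programs with equilibrium constraints: enhanced Fritz John-conditions, new constraint qualifications, and improved exact penalty results. *SIAM Journal on Optimization*, 20(5):2730–2753, 2010.
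12. C. Kanzow and A. Schwartz. A new regularization method for mathematical programs with complementarity constraints with strong convergence properties. *SIAM Journal on Optimization*, 23(2):770–798, 2013.
13. S. Lämmel and V. Shikhman. Solving mathematical programs with complementarity constraints by disjunctive regularizations. arXiv:2605.29757, 2026.
14. A. Nurkanović and S. Leyffer. A globally convergent method for computing B-stationary points of mathematical programs with equilibrium constraints. Preprint, 2025.
15. A. Ramos. Mathematical programs with equilibrium constraints: a sequential optimality condition, new constraint qualifications and algorithmic consequences. *Optimization Online*, 2016.
16. S. Scholtes. Convergence properties of a regularization scheme for mathematical programs with complementarity constraints. *SIAM Journal on Optimization*, 11(4):918–936, 2001.
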